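# Reducing the Price of Explainable $k$-Means with Constrained Query Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a $k$-means clustering by a decision tree with $k$ leaves and one feature per node can increase its cost by a factor $\Omega(k)$. This happens even when all distances between the centers are comparable. Gamlath, Jia, Polak and Svensson (2021) asked what changes if each node may use a hyperplane in a chosen number $s$ of features. For centers of bounded aspect ratio we answer this question for every $s$: up to logarithmic factors the price is $k/2^{\Theta(s)}$, until it becomes a constant at $s=\Theta(\log k)$. The upper bound holds even if every query must lie within a small distance $\rho$ of a single-feature query. This constraint costs a factor $\rho^{-2}$, which we show is optimal up to a logarithm. Without any assumption on the centers, we show that the price is $k^{1+o(1)}$ whenever $s=o(\log k)$. Our algorithm adapts the principle of constrained concept refinement, and it never inspects the data points.

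## 1. Introduction

Accurate clusterings tend to be hard to describe. A $k$-means cluster is a Voronoi cell, and each of its faces may involve all $d$ features. Dasgupta et al. (2020) therefore proposed describing the clusters by a *threshold tree*, which has $k$ leaves and compares one feature with a threshold at each node. The worst-case factor by which this raises the cost is the *price of explainability*. For $k$-means it is at least $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022) and at most $O(k\log\log k)$ (Gupta et al., 2023).

Known ways around the lower bound use additional leaves (Makarychev & Shan, 2022), low dimension (Charikar & Hu, 2022), or distributional assumptions (Fleissner et al., 2024). Among their open problems, Gamlath et al. (2021, Section 1.2) propose allowing hyperplanes in a chosen number of dimensions. They also ask for natural assumptions under which the price drops. Trees with sparse hyperplanes are used in practice (Gabidolla & Carreira-Perpiñán, 2022), but we know of no published bound on how their price depends on the number of features.

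Our starting point is *Constrained Concept Refinement* (CCR), due to Liang, Michielssen and Fattahi (2025). They show that a predictor with fixed concept vectors can suffer a loss that disappears once each vector may move within a small ball. We treat the coordinate directions of a threshold tree as concept vectors, and we give each node a sparse correction of norm at most $\rho$. Our results are as follows.

- **Necessity of refinement.** With $s$ features per node, the price is $\Omega\big(k\,10^{-s}/(\log\log k)^2\big)$. With corrections of norm $\rho$, it is at least of order $\min\{k,\rho^{-2}\}$, up to logarithms. Both bounds hold for centers of aspect ratio at most $14$ (Theorem 2.4).
- **Accuracy and interpretability guarantees.** For bounded aspect ratio, a randomized algorithm achieves price $O(\rho^{-2}M\log^2 2M)$, where $M=1+ke^{-\Omega(s)}$. Hence $\Theta(\log k)$ features per node are necessary and sufficient for a constant price, in any ambient dimension. For arbitrary centers, the guarantee depends on how many of them crowd into a small ball (Theorem 3.3).
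- **Application to prototype classifiers.** The guarantee holds for each input separately, so it also gives faithful trees for nearest-prototype classifiers (Corollary 4.1).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_0$ for the number of nonzero entries of $w$, and $e_i$ for the standard basis vectors. The vector $x_I$ agrees with $x$ on $I\subseteq[d]$ and vanishes elsewhere. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Revisiting Explainable Clustering

**Definition 2.1 (Refined trees).** A *query* compares $\langle w,x\rangle$ with a threshold. It is an *$(s,\rho)$-query* if
$$\|w\|_0\le s\qquad\text{and}\qquad\|w-e_j\|\le\rho\ \text{ for some } j\in[d].$$
An *$(s,\rho)$-tree* $T$ is a binary tree of such queries with at most $k$ leaves, each carrying a representative in $\mathbb R^d$. We write $T(x)$ for the representative of the leaf reached by $x$.

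Taking $s=1$ or $\rho=0$ gives threshold trees. Taking $\rho=\infty$ gives the model proposed by Gamlath et al.

Let $X\subset\mathbb R^d$ be a finite multiset and let $\mathcal C$ be a set of $k\ge2$ reference centers. Define
$$\mathrm{cost}(\mathcal C)=\sum_{x\in X}\mathrm{dist}(x,\mathcal C)^2,\qquad \mathrm{cost}(T)=\sum_{x\in X}\|x-T(x)\|^2 .$$
The *aspect ratio* of $\mathcal C$ is its diameter divided by its smallest pairwise distance. Bounding it places no restriction on $X$.

**Definition 2.2 (Price).** The price $P(k,\Delta,s,\rho)$ is the supremum of $\inf_T\mathrm{cost}(T)/\mathrm{cost}(\mathcal C)$ over all $d$, all $X$, and all $\mathcal C$ with positive cost and aspect ratio at most $\Delta$. The infimum is over $(s,\rho)$-trees.

We have $P\ge1$, because $\mathcal C$ may be optimal. The classical price is $P(k,\infty,1,0)$. We will use the following known result for small sets of centers.

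**Theorem 2.3 (Gamlath et al., 2021; see also Esfandiari et al., 2022).** *Given only a set $\mathcal B$ of $n$ centers, a randomized polynomial-time algorithm builds a threshold tree with one center in each leaf, used as its representative, such that for every $x$,*
$$\mathbb E\|x-T(x)\|^2\le Cn\log^2(2n)\,\mathrm{dist}(x,\mathcal B)^2 .$$

### 2.1. The Main Hurdle: Queries That Are Too Rigid

One might hope that a few features per node, or an arbitrarily small tilt, would remove the linear price. Our first theorem rules out both.

**Theorem 2.4.** *For all sufficiently large $k$, all $s\ge1$ and all $\rho>0$:*

- **(Sparsity)** $\displaystyle P(k,14,s,\infty)\ge \frac{c\,k}{10^{s}(\log\log k)^2}$.
- **(Radius)** $\displaystyle P(k,14,\infty,\rho)\ge c\min\Big\{\frac{k}{\log^4k},\ \frac1{\rho^2\log k}\Big\}$.

The proof is in Appendix C.1. For the first bound, we construct distant centers whose projection onto any $s$ coordinates finely covers the edges of a cube. Every sparse query that splits the centers must cross one of these edges.

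Combined with the upper bound of Gupta et al. (2023), this determines the unrestricted price for small $s$. For every fixed $s$,
$$\Omega\big(k/(\log\log k)^2\big)\le P(k,\infty,s,\infty)\le O(k\log\log k),$$
and the price is $k^{1+o(1)}$ for all $s=o(\log k)$.

## 3. The Refinement Framework

Theorem 2.4 leaves room for a gain that is exponential in $s$.

*Can this gain be achieved while every query stays close to a single feature?*

There are two difficulties. Different pairs of centers may differ on different coordinates, so no small set of features serves all nodes. Moreover, a data point may face up to $k-1$ queries, and adding up their error probabilities would restore the factor $k$.

We address both by taking all corrections from one random convex function with sparse subgradients. Convexity ensures that few centers lie near each cut. The shared randomness lets a single random variable control the displacement of a point in all queries.

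Fix $s\ge2$, $\rho\in(0,1]$ and $\Delta\ge1$. Translate and rescale so that $0\in\mathcal C$ and $\mathrm{diam}(\mathcal C)=\Delta$. In particular, $\|\mu\|\le\Delta$ for all $\mu\in\mathcal C$. Set
$$m=\max_{\mu\in\mathcal C}\big|\{\mu'\in\mathcal C:\|\mu-\mu'\|<1\}\big|,\qquad M=m+k\exp\Big(-\frac{s}{4096\Delta^2}\Big).\tag{1}$$
Thus $m=1$ exactly when the aspect ratio is at most $\Delta$. We also set
$$q=s-1,\qquad \tau^2=\frac{2\Delta^2}{q},\qquad p=\exp\Big(-\frac{q}{2048\Delta^2}\Big),$$
so that $m+kp\le M$.

**Choice of the surrogate potential.** Draw $U_1,\dots,U_d$ independently and uniformly from $(0,1)$. Define even, convex, continuously differentiable functions $f_i$ by
$$f_i(0)=f_i'(0)=0,\qquad f_i''(t)=\mathbf 1\{|t|>\tau\sqrt{U_i}\}\,\max\{1,\tau^2/t^2\}.\tag{2}$$
The weight is chosen so that $\mathbb Ef_i''(t)=1$ for $t\neq0$. Let
$$F(x)=\sum_{i=1}^d f_i(x_i),\qquad G(x)=\max_{|I|\le q}F(x_I).$$
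Then $F$ is an unbiased estimate of $\|x\|^2/2$ that ignores most small coordinates, and $G$ keeps its $q$ largest terms.

Call a center $\mu$ *dense* if $|\mu_i|>\tau\sqrt{U_i}$ for more than $q$ indices. Call an unordered pair of centers *confused* if $\|\mu-\mu'\|\ge1$ and
$$J(\mu,\mu'):=F(\mu)+F(\mu')-2F\Big(\frac{\mu+\mu'}2\Big)\le\frac1{32}.$$
Let $\mathcal G$ be the event that at most $4kp^2$ centers are dense and at most $2k^2p^2$ pairs are confused.

**Lemma 3.1.** $\mathbb P(\mathcal G)\ge1/2$.

**Constraining the correction.** Let $V_i=U_i^{-1/2}$, and let $j$ maximize $V_j$. The feature to be refined is $x_j$. Put
$$A=\frac{3\Delta V_j}{\rho},\qquad \Phi(x)=Ax_j+G(x).$$
Our queries are subgradients of $\Phi/A$. The choice of $A$ keeps them within distance $\rho$ of $e_j$.

> **Algorithm 1: Constrained Query Refinement**
>
> 1. Draw $U$ repeatedly until $\mathcal G$ holds. Set $\mathcal R=\mathcal C$.
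> 2. While $\mathcal R\ne\emptyset$, perform a *round*:
>    - Choose a *pivot* $a\in\mathcal R$ maximizing $\Phi$, and a set $I$ with $|I|\le q$ and $G(a)=F(a_I)$.
>    - Set $w=e_j+\nabla F(a_I)/A$. Define the *depth* $z(x)=A\langle w,a-x\rangle$.
>    - Draw a threshold $\theta$ as described below. Form the *piece* $\mathcal B=\{\mu\in\mathcal R:z(\mu)\le\theta\}$.
>    - If $\mathcal B\neq\mathcal R$, ask "$z(x)\le\theta$?", assign $\mathcal B$ to the yes-branch, and continue in the no-branch. Otherwise assign $\mathcal B$ to the current node.
>    - Remove $\mathcal B$ from $\mathcal R$.
> 3. Complete the tree by applying Theorem 2.3 to each piece.

The *cap* of a round is $\{\mu\in\mathcal R:z(\mu)\le1/64\}$. Thresholds will be nonnegative, so the pivot is always removed.

**Lemma 3.2.** *On $\mathcal G$, every remaining center has nonnegative depth in every round. Each cap contains at most $6M$ centers, and each center belongs to at most $4M^2$ caps.*

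**Choice of the threshold.** Let
$$L=\lceil\log_2(4M^2)\rceil,\qquad b=\frac1{128L},\qquad\gamma=\frac b{24M}.$$
Draw $H\in[L]$ with $\mathbb P(H>\ell)=2^{-\ell}$ for $0\le\ell<L$. Then draw $\theta$ uniformly from those points of the window $[(H-1)b,Hb)$ that are at distance at least $\gamma$ from the depth of every center in the cap. By Lemma 3.2, these points fill at least half of the window.

### 3.1. Accuracy and Interpretability Guarantees

**Theorem 3.3.** *Let $\mathcal C\subset\mathbb R^d$ be any set of $k\ge 2$ centers. Let $s\ge2$, $\rho\in(0,1]$ and $\Delta\ge1$, and define $M$ by (1). Algorithm 1 returns a tree with $k$ leaves that satisfies:*

- **(Interpretability)** *Every query is an $(s,\rho)$-query.*
- **(Accuracy)** *For every $x\in\mathbb R^d$,*
$$\mathbb E\|x-T(x)\|^2\le C\,\frac{\Delta^4}{\rho^2}\,M\log^2(2M)\;\mathrm{dist}(x,\mathcal C)^2 .$$

*In particular, $P(k,\Delta,s,\rho)\le C\Delta^4/\rho^2$ whenever $s\ge4096\Delta^2\ln k$.*

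The proof is in Appendix C.2. Combining Theorems 2.3, 2.4 and 3.3 gives both trade-offs.

**Corollary 3.4.** *Fix $\Delta\ge14$, and let $k$ be large. Implied constants may depend on the fixed parameters.*

1. *For fixed $\rho\in(0,\infty]$ and all $s\ge1$, with $M=1+ke^{-s/(4096\Delta^2)}$,*
$$\frac{k\,10^{-s}}{(\log\log k)^2}\ \lesssim\ P(k,\Delta,s,\rho)\ \lesssim\ M\log^2(2M).$$
*Hence a constant price requires, and is achieved with, $\Theta(\log k)$ features per node.*
2. *For $s\ge4096\Delta^2\ln k$ and $k^{-1/2}\log^{3/2}k\le\rho\le1$,*
$$\frac1{\rho^2\log k}\ \lesssim\ P(k,\Delta,s,\rho)\ \lesssim\ \frac1{\rho^2}.$$

## 4. Application: Interpretable Prototype Classification

A nearest-prototype classifier assigns an input to the closest of $k$ class vectors. Since Theorem 3.3 holds pointwise, it also controls how often the tree disagrees with such a classifier.

**Corollary 4.1.** *Let $\mathcal C$ consist of $k$ unit vectors with pairwise inner products at most $1/2$, and let $\rho\in(0,1]$. There is a random $(O(\log k),\rho)$-tree with one leaf per class such that every $x$ with nearest prototype $\mu$ satisfies*
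$$\mathbb P\big(T(x)\ne\mu\big)\le C\|x-\mu\|^2/\rho^2 .$$

*Proof.* All pairwise distances lie in $[1,2]$, so Theorem 3.3 applies with $\Delta=2$ and $M\le2$. If $T(x)\ne\mu$, then $\|x-T(x)\|\ge1/2$. Apply Markov's inequality. ∎

## Impact Statement

These results quantify how much simplicity must be given up at each node to obtain an accurate explanation. They are asymptotic. The constants are large and have not been optimized, and we report no experiments. Sparsity and closeness to a coordinate direction are mathematical proxies for interpretability, and their value to a human reader depends on the features.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- M. Charikar, L. Hu. Near-optimal explainable $k$-means for all dimensions. SODA, 2022.
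- S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML, 2020.
- N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.
- H. Esfandiari, V. Mirrokni, S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA, 2022.
- M. Fleissner, M. Zarvandi, D. Ghoshdastidar. Explainable clustering of mixture models. arXiv:2411.01576, 2024.
- M. Gabidolla, M. Á. Carreira-Perpiñán. Optimal interpretable clustering using oblique decision trees. KDD, 2022.
- B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS, 2021. arXiv:2106.16147.
- A. Gupta, M. R. Pittu, O. Svensson, R. Yuan. The price of explainability for clustering. FOCS, 2023.
- D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.
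- D. Kleitman, J. Spencer. Families of $k$-independent sets. Discrete Math., 1973.
- G. Liang, S. Michielssen, S. Fattahi. Enhancing performance of explainable AI models with constrained concept refinement. ICML, 2025.
- N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.
- K. Makarychev, L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! STOC, 2022.
- M. B. Marcus, G. Pisier. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. Acta Math., 1984.

## A. Related Literature

**Explainable clustering.** Makarychev and Shan (2022) obtain price $O(\delta^{-1}\log^2k\log\log k)$ with $(1+\delta)k$ leaves. Charikar and Hu (2022) obtain $k^{1-2/d}\,\mathrm{polylog}\,k$ in dimension $d$. Both use single-feature queries. Placing data points at $\mu\pm\varepsilon e_i$ to make every first cut expensive is the method of the $\Omega(k)$ lower bounds. Forcing one leaf per center by adding copies of the centers appears in Gupta et al. (2023). Forbidden regions for thresholds are used by Charikar and Hu, among others.

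**Concept refinement.** From Liang et al. (2025) we take the radius constraint around interpretable vectors, and the strategy of showing that a margin preserves a discrete selection under perturbation. CCR learns one corrected dictionary by projected gradient descent. Our corrections are explicit and vary from node to node.

**Probabilistic tools.** The weights in (2) are inverse-probability (Horvitz–Thompson) weights, applied here to a second derivative in order to preserve convexity. Shared random thresholds come from priority sampling and precision sampling (Duffield et al., 2007; Andoni et al., 2011). Lemma C.3 is a special case of an inequality of Marcus and Pisier (1984), which we reprove for completeness. Truncated geometric radii are standard in low-diameter decompositions (Linial & Saks, 1993; Bartal, 1996). The random array in Appendix C.1 is a covering array, as in Kleitman and Spencer (1973).

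## B. Further Discussion

**Role of the aspect ratio.** Bounded aspect ratio does not help threshold trees, as Theorem 2.4 shows with $s=1$. The improvement therefore comes from refinement. We do not determine the optimal dependence on $\Delta$, the base of the exponential in $s$, or the price for unrestricted centers when $s=\Omega(\log k)$.

**Shape of the tree.** The rounds form a decision list of length at most $k-1$, and all of its queries refine the same random feature $x_j$. Our guarantee concerns the complexity of each query and the number of leaves. It does not give small depth.

## C. Proof of Theorems

### C.1. Proof of Theorem 2.4

The proof has three steps. We first reduce to a statement about the root query, and then construct one instance for each bound.

**• Step 1: Reduction to the root.**

**Lemma C.1.** *Let the $k$ centers have pairwise distances at least $\sigma$. Let $Y$ be a multiset of "satellites", each within $\sigma/4$ of its own center. Let $X$ consist of $Y$ and $4|Y|$ copies of each center. Suppose that every $(s,\rho)$-query that splits $\mathcal C$ separates at least $n\le|Y|$ satellites from their centers. Then every $(s,\rho)$-tree has cost at least $n\sigma^2/4$.*

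Set $d=\lceil48\ln(2k^2)\rceil$ and $\sigma=\sqrt{d/48}\ge1$. Both instances use random centers in $[-1,1]^d$ with the following property:

$(\ast)$ For each pair of centers, the events $|\mu_i-\mu_i'|\ge1/2$, $i\in[d]$, are independent and have probability at least $1/6$.

By the Chernoff bound, a given pair has fewer than $d/12$ such coordinates with probability at most $e^{-d/48}$. So with probability at least $3/4$, all pairwise distances lie in $[\sigma,2\sqrt d]$. The aspect ratio is then at most $\sqrt{192}<14$.

**• Step 2: The sparsity bound.** Let
$$N=\lceil3^s(s\ln(3d)+2)\rceil,\qquad Q=\lfloor k/N\rfloor,\qquad\varepsilon=\frac2{Q-1}.$$
Then $N^2\le C\,10^s(\log\log k)^2$, so it suffices to prove a lower bound of $ck/N^2$. Since $P\ge1$, we may assume $Q\ge9$. This gives $s\le d$ and $\varepsilon\le\min\{1/4,4N/k\}$. Let $\Lambda=\{-1,-1+\varepsilon,\dots,1\}$, which has $Q$ elements.

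Draw an array $(\alpha_{hi})$ with $\lceil k/Q\rceil\ge N$ rows and $d$ columns, whose entries are independent and uniform in $\{-1,1,\star\}$. Draw independent uniform bijections $\pi_{hi}:[Q]\to\Lambda$. For each row $h$ and each $l\in[Q]$, define
$$\mu^{h,l}_i=\begin{cases}\alpha_{hi},&\alpha_{hi}\ne\star,\\ \pi_{hi}(l),&\alpha_{hi}=\star.\end{cases}$$
Keep $k$ of these points as centers, including all those from the first $N$ rows.

We check $(\ast)$. Two different rows have entries $1$ and $-1$, in some order, in a given column with probability $2/9$. Within one row, an entry is $\star$ with probability $1/3$, and two distinct random elements of $\Lambda$ differ by at least $1/2$ with probability at least $1/2$. Different columns are independent.

Next, the probability that some pattern in $\{-1,1,\star\}^s$ is missing from the first $N$ rows on some $s$ columns is at most
$$(3d)^s\exp(-N3^{-s})\le e^{-2}.$$
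Fix an outcome in which no pattern is missing and the distance bounds of Step 1 hold. For each $S\subseteq[d]$ of size $s$, every point of $\Lambda^S$ on an edge of $[-1,1]^S$ is then the restriction of a center.

Give each center the satellites $\mu\pm\varepsilon e_i$, $i\in[d]$, so that $\mathrm{cost}(\mathcal C)=2dk\varepsilon^2$. Consider a query supported in $S$ that splits $\mathcal C$. The vertices of $[-1,1]^S$ that minimize and maximize $\langle w,\cdot\rangle$ receive different answers. Walk from one to the other along edges in steps of length $\varepsilon$. Some two consecutive points receive different answers, and they are the restrictions of a center and one of its satellites. Lemma C.1 with $n=1$ gives
$$\frac{\mathrm{cost}(T)}{\mathrm{cost}(\mathcal C)}\ge\frac{d/192}{2dk\varepsilon^2}\ge\frac{ck}{N^2}.$$

**• Step 3: The radius bound.** We use the $\varepsilon$-net theorem.

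**Theorem C.2 (Haussler & Welzl, 1987).** *For a family of sets of VC dimension $D$, with probability at least $3/4$, a sample of $k\ge2$ independent points meets every member of the family whose probability is at least $CD\log k/k$.*

Let $\beta=\rho\sqrt d$. Since $P\ge1$, we may assume $\beta\le1/20$. Draw all coordinates of all centers independently. Each is $-1$, $1$, or uniform on $[-1,1]$, with probability $1/3$ for each option. Property $(\ast)$ holds.

Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Take $\varepsilon=C_0d\log k/k$ with a sufficiently large constant $C_0$. For large $k$ we have $\varepsilon\le1/4$, and the following hold simultaneously with probability at least $1/2-2de^{-k/96}>0$:

1. The distance bounds of Step 1 hold.
2. Every slab of probability at least $\varepsilon/6$ contains a center.
3. For each $i$ and each sign, at least $k/4$ centers have $\mu_i$ equal to that sign.

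Fix such centers and let $r=5\beta\le1/4$. Give each center the satellites $\mu\pm\varepsilon e_i$ with multiplicity $\lceil\varepsilon^{-2}\rceil$, and $\mu\pm re_i$ with multiplicity $\lceil r^{-2}\rceil$. Then $\mathrm{cost}(\mathcal C)\le8dk$.

Consider a query with $\|w-e_i\|\le\rho$ and threshold $\theta$ that splits $\mathcal C$. We have $w_i\ge1/2$, and $|\langle w,x\rangle-x_i|\le\beta$ on the cube. Hence $|\theta|\le1+\beta$.

Suppose first that $|\theta|\le1-\beta$. For any values of the other coordinates in $[-1,1]$, the equation $\langle w,x\rangle=\theta$ has a solution $x_i\in[-1,1]$. The slab $\{|\langle w,x\rangle-\theta|<\varepsilon w_i\}$ therefore has probability at least $\varepsilon/6$ and contains a center $\mu$. One of $\mu\pm\varepsilon e_i$ is separated from $\mu$.

Suppose instead that $|\theta|>1-\beta$. Every center with $\mu_i=\operatorname{sign}\theta$ satisfies $|\langle w,\mu\rangle-\theta|\le2\beta<rw_i$, so it is separated from one of $\mu\pm re_i$.

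Lemma C.1 now applies with $n=\min\{\varepsilon^{-2},k/(4r^2)\}$ and gives
$$\frac{\mathrm{cost}(T)}{\mathrm{cost}(\mathcal C)}\ge c\min\Big\{\frac1{k\varepsilon^2},\frac1{r^2}\Big\}\ge c\min\Big\{\frac k{\log^4k},\frac1{\rho^2\log k}\Big\}.\qquad∎$$

### C.2. Proof of Theorem 3.3

We verify the constraints, bound the displacement of a point in all queries at once, and then bound the probability that it leaves its center.

**• Step 1: The queries satisfy the constraints.** Integrating (2) gives
$$|f_i'(t)|\le|t|+\int_{\tau\sqrt{U_i}}^\infty\frac{\tau^2}{u^2}\,du=|t|+\tau V_i.\tag{3}$$
The vector $g=\nabla F(a_I)$ is supported in $I$, so $\|w\|_0\le q+1=s$. Since $\tau\sqrt q=\sqrt2\Delta$ and $V_j\ge1$,
$$\|g\|\le\|a\|+\tau\sqrt q\,V_j\le3\Delta V_j=\rho A .$$
Hence $\|w-e_j\|\le\rho$. The pieces are nonempty and partition $\mathcal C$, so the final tree has $k$ leaves.

**• Step 2: One displacement bound for all rounds.** Fix $x$ with nearest center $\mu$. Write $\eta=x-\mu$ and $r=\|\eta\|$. Let $y_1\ge\dots\ge y_d$ be the numbers $V_i|\eta_i|$ in decreasing order, and define
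$$W=\max\Big\{r,\ \max_{n\in[d]}\sqrt n\,y_n\Big\}.$$

**Lemma C.3.** *Before conditioning on $\mathcal G$, we have $\mathbb P(W\ge t)\le2er^2/t^2$ for all $t>0$.*

Any $q$ of the numbers $V_i|\eta_i|$ have sum at most $W\sum_{n\le q}n^{-1/2}\le2\sqrt q\,W$. By (3), in every round,
$$\begin{aligned}|z(x)-z(\mu)|&\le A|\eta_j|+\sum_{i\in I}(|a_i|+\tau V_i)|\eta_i|\\&\le\frac{3\Delta}\rho W+\Delta r+2\sqrt2\,\Delta W\le\frac{7\Delta}{\rho}W=:\nu .\end{aligned}\tag{4}$$
The variable $\nu$ depends on $U$ but not on the round or the thresholds. Let $\kappa=540\Delta^2r^2/\rho^2$. Lemmas 3.1 and C.3 give $\mathbb P(\nu\ge t\mid\mathcal G)\le\kappa/t^2$. Integrating this tail,
$$\mathbb E\big[\nu\,\mathbf 1\{\nu\ge\gamma\}\mid\mathcal G\big]\le2\kappa/\gamma.\tag{5}$$

**• Step 3: The probability of separation.** Say that $x$ *strays* if $x$ and $\mu$ receive different answers in some round that starts with $\mu\in\mathcal R$. We claim that for each $U$ satisfying $\mathcal G$,
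$$\mathbb P(x\text{ strays}\mid U)\le\frac{32\nu}b\,\mathbf 1\{\nu\ge\gamma\}.\tag{6}$$
By (4), straying in a round requires $|\theta-z(\mu)|\le\nu$. The threshold is at distance at least $\gamma$ from all depths in the cap. Since $\theta<1/128$, the same holds for the other remaining centers. This proves (6) when $\nu<\gamma$. It is trivial when $\nu\ge b$, so assume $\gamma\le\nu<b$.

Condition on the history before a round with $\mu\in\mathcal R$. Straying is possible only if $z(\mu)\le1/128+b\le1/64$, so $\mu$ must be in the cap. Choose the integer $\ell\ge1$ with $z(\mu)\in[(\ell-1)b,\ell b)$.

The density of $\theta$ on window $h$ is at most $2^{2-h}/b$. Only windows with $h\ge\ell-1$ contain points within $\nu$ of $z(\mu)$. The probability of straying in this round is therefore at most
$$2\nu\cdot\frac{2^{3-\ell}}b=\frac{16\nu}b\,2^{-\ell}.$$

If $\ell<L$, then $\mu$ is removed in this round with probability at least $\mathbb P(H>\ell)=2^{-\ell}$. It is removed only once, so the expected sum of $2^{-\ell}$ over such rounds is at most $1$.

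If $\ell\ge L$, then $2^{-\ell}\le1/(4M^2)$. By Lemma 3.2, $\mu$ is in at most $4M^2$ caps, so these rounds also contribute at most $1$ to the sum. This proves (6).

Combining (5) and (6),
$$\mathbb P(x\text{ strays})\le\frac{64\kappa}{b\gamma}\le C\,ML^2\,\frac{\Delta^2r^2}{\rho^2}.\tag{7}$$

**• Step 4: The cost.** Every representative is a center, so $\|x-T(x)\|^2\le2r^2+2\Delta^2$ always holds. If $x$ does not stray, it reaches the piece containing $\mu$. That piece lies in a cap and has at most $6M$ centers, and Theorem 2.3 applies to it with fresh randomness. Hence
$$\mathbb E\|x-T(x)\|^2\le CM\log^2(2M)\,r^2+2r^2+2\Delta^2\,\mathbb P(x\text{ strays}).$$
Now use (7) and $L\le C\log(2M)$. Finally, if the aspect ratio is at most $\Delta$ and $s\ge4096\Delta^2\ln k$, then $M\le2$. Summing over $x\in X$ gives the bound on $P$. ∎

### C.3. Proof of Lemmas

#### C.3.1. Proof of Lemma 3.1

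For a center $\mu$, the events $|\mu_i|>\tau\sqrt{U_i}$ are independent. Their probabilities sum to at most $\|\mu\|^2/\tau^2\le q/2$. By the Chernoff bound, $\mu$ is dense with probability at most $e^{-q/6}\le p^2$.

Now fix a pair with $\|\mu-\mu'\|\ge1$. Let $[u_i,v_i]$ be the interval with endpoints $\mu_i$ and $\mu_i'$, and let $\delta_i=v_i-u_i$. Taylor's formula gives
$$J(\mu,\mu')=\sum_i\int_{u_i}^{v_i}f_i''(t)\min\{t-u_i,v_i-t\}\,dt\ \ge\ \sum_iZ_i,$$
where $Z_i$ is the $i$th integral restricted to $|t|\ge\delta_i/4$. The variables $Z_i$ are independent.

The restriction deletes at most half of the interval. Among subsets of half the length, the integral of the tent function $\min\{t-u_i,v_i-t\}$ is smallest on the two outer quarters. Since $\mathbb Ef_i''=1$ almost everywhere, this gives $\mathbb EZ_i\ge\delta_i^2/16$. Thus $\mathbb E\sum_iZ_i\ge1/16$.

If $0<\delta_i<4\tau$, then $f_i''\le16\tau^2/\delta_i^2$ on the restricted set. The tent function has total integral $\delta_i^2/4$, so $0\le Z_i\le4\tau^2$. If $\delta_i\ge4\tau$, then $f_i''=1$ on the restricted set. In that case $Z_i$ is deterministic and can be split into constants in $[0,4\tau^2]$.

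The lower-tail Chernoff bound for independent variables in $[0,4\tau^2]$ now gives
$$\mathbb P\big(J(\mu,\mu')\le1/32\big)\le\exp\Big(-\frac{1/16}{8\cdot4\tau^2}\Big)=p^2 .$$
The expected numbers of dense centers and confused pairs are therefore at most $kp^2$ and $k^2p^2/2$. By Markov's inequality, each condition in $\mathcal G$ fails with probability at most $1/4$. ∎

#### C.3.2. Proof of Lemma 3.2

Fix a round, let $g=\nabla F(a_I)$, and define
$$\psi(x)=F(a_I)+\langle g,x-a_I\rangle .$$
By convexity, $\psi\le F$. Since $g$ is supported in $I$, we also have $\psi(x)=\psi(x_I)\le G(x)$, with equality at $a$. For $\mu\in\mathcal R$, the choice of the pivot gives
$$z(\mu)=\Phi(a)-\Phi(\mu)+G(\mu)-\psi(\mu)\ \ge\ G(\mu)-\psi(\mu)\ \ge\ 0 .$$

If $\mu$ is not dense, then $G(\mu)=F(\mu)$. Two non-dense centers in the cap therefore satisfy
$$J(\mu,\mu')\le F(\mu)+F(\mu')-2\psi\Big(\frac{\mu+\mu'}2\Big)\le z(\mu)+z(\mu')\le\frac1{32}.$$
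So they are either at distance less than $1$ or confused.

Suppose the cap has $n>m$ non-dense centers. Each is confused with at least $n-m$ of the others, so $n(n-m)/2\le2k^2p^2$. This gives $n\le m+2kp$. Including dense centers, the cap has at most $m+2kp+4kp^2\le6M$ elements.

It remains to count the caps containing a given $\mu$. If some center is dense, then $4kp^2\ge1$, and the total number of rounds is at most $k\le4k^2p^2\le4M^2$. If no center is dense, the pivot of each such cap is either within distance less than $1$ of $\mu$ or confused with it. Pivots are distinct, so there are at most $m+2k^2p^2\le4M^2$ such caps. ∎

#### C.3.3. Proof of Lemma C.1

If some center is farther than $\sigma/4$ from its representative, its copies alone cost at least $4|Y|\sigma^2/16\ge n\sigma^2/4$.

Otherwise, distinct centers lie in distinct leaves. There are then exactly $k$ leaves, each containing one center, so the root query splits $\mathcal C$. At least $n$ satellites therefore reach the leaf of another center. Each of them is at distance at least $\sigma-\sigma/4-\sigma/4=\sigma/2$ from its representative. ∎

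#### C.3.4. Proof of Lemma C.3

We may assume $t^2>2er^2$, so that $r<t$. If $W\ge t$, then for some $n\ge1$ at least $n$ of the independent events $V_i|\eta_i|\ge t/\sqrt n$ occur. Their probabilities sum to at most $nr^2/t^2$. A union bound over sets of $n$ indices gives
$$\mathbb P(W\ge t)\le\sum_{n\ge1}\frac{(nr^2/t^2)^n}{n!}\le\sum_{n\ge1}\Big(\frac{er^2}{t^2}\Big)^n\le\frac{2er^2}{t^2}.\qquad∎$$
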